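\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{$\eps$-Kernels on Arbitrary Data Streams:\\ Optimal Memory, and a Barrier to Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\eps$-kernel of a point set in $\R^d$ is a subset that preserves the width of the set in every direction up to a factor $1-\eps$. For fixed $d$, the optimal worst-case size is $\Theta(\eps^{-(d-1)/2})$. We ask whether this size can be kept when the points are not available all at once and nothing is assumed about their scale.

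For data streams, it can. We give a deterministic one-pass algorithm with $O(\eps^{-(d-1)/2})$ memory in every fixed dimension. This was known in the plane, while the best bound for $d\ge3$ had an extra factor of $\log(1/\eps)$. For mergeable summaries, it cannot. Any deterministic way of merging kernels of up to $n$ points needs size $\Omega(\eps^{-(d-1)/2}\log\log n)$ for large $n$, already in the plane. Both proofs have parallels with ideas developed by Bhattacharjee, Dasgupta, Imola and Moshkovitz for online $k$-means clustering.
\end{abstract}

\section{Introduction}

The \emph{coreset} framework replaces a large data set by a small subset on which a family of questions has nearly the same answers. For questions about the extent of the data, the standard coreset is the \emph{$\eps$-kernel}~\cite{AHV04}. The width of a finite set $P\subset\R^d$ in direction $u$ is
$$w(P,u)=\max_{p\in P}\ip up-\min_{p\in P}\ip up,$$
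and $S\subseteq P$ is an $\eps$-kernel if $w(S,u)\ge(1-\eps)w(P,u)$ for all $u$. A kernel yields approximations to the diameter, the minimum width, the smallest bounding box and many other quantities. In fixed dimension, every set has a kernel of size $O(\eps^{-(d-1)/2})$, and points on a sphere require that many.

We study two settings in which the input is never seen as a whole.
\begin{itemize}
\item In the \emph{streaming setting}, points $x_1,x_2,\dots$ arrive one by one. At each time $t$, the algorithm must hold a kernel of $X_t=\{x_1,\dots,x_t\}$.
\item In the \emph{mergeable setting}, parts of the data are summarized separately. The summaries are combined two at a time, in any order, and each must remain an $\eps$-kernel of the points it represents.
\end{itemize}
To our knowledge, it has been open in both settings whether size $O(\eps^{-(d-1)/2})$ is attainable. For streams, Agarwal and Yu~\cite{AY07} attained it in the plane, and the best bound for $d\ge3$ is $O(\eps^{-(d-1)/2}\log\frac1\eps)$, due to Zarrabi-Zadeh~\cite{Zar11}. For merging, Agarwal et al.~\cite{ACH13} attained it when all parts are fat in one common frame of reference, and left the general case open.

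The obstacle in both cases is that the scale of the data may change arbitrarily often. Bhattacharjee et al.~\cite{BDIM} meet the same obstacle in online $k$-means clustering. They run a crude algorithm in the background to detect \emph{scale changes}, use an accurate method between changes, and replace data from earlier scales by a much smaller summary. Our algorithm has a similar outline, but for kernels the scale depends on the direction. Handling this takes three ideas.

First, we track $d$ scales at once by running Gaussian elimination in the background. This gives a box that approximates the data within a constant factor. While the box is unchanged, a classical selection rule maintains a kernel of optimal size.

Second, old points need not become negligible as the box grows, but they always become \emph{flat}, and flat sets have smaller kernels. We shrink each old summary at every scale change, in such a way that both the sizes and the errors form convergent series.

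Third, once points are very flat, we pass them to a copy of the algorithm in dimension $d-1$. Their images there have to be adjusted again and again. We show that the total adjustment is small, however long the stream.

The result is Algorithm~\ref{alg:main}, which has the following guarantee.

\begin{thm}[\textbf{Upper Bound}]\label{thm:main}
Fix $d\ge1$, and let $0<\eps\le\frac12$. There is a deterministic one-pass algorithm such that, for every sequence $X$ in $\R^d$ and every time $t$, the following hold.
\begin{enumerate}
\item (Approximation) Its output $S_t\subseteq X_t$ is an $\eps$-kernel of $X_t$.
\item (Memory) It stores $O(\eps^{-(d-1)/2})$ numbers, including the points of $S_t$.
\item (Time) After preprocessing that is independent of $X$, it uses $O(\eps^{-(d-1)/2})$ amortized time per point.
\end{enumerate}
\end{thm}

The memory bound is optimal, since it matches the size of an offline kernel. Our second result shows that no deterministic method achieves the same size under merges. A \emph{merging scheme} (Section~\ref{sec:prelim}) may use unlimited computation and side information to choose which points to keep. Its only restriction is that it cannot recover what it has discarded.

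\begin{thm}[\textbf{Lower Bound}]\label{thm:lower}
For every $d\ge2$ there are $c,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $n\ge2^{1/\eps}$. Any deterministic merging scheme with error $\eps$ on inputs of at most $n$ points in $\R^d$ has size at least
$$c\,\eps^{-(d-1)/2}\log\log n.$$
\end{thm}

In particular, there is no deterministic mergeable $\eps$-kernel whose size depends only on $\eps$ and $d$. The theorem does not cover randomized schemes that are allowed to fail. We also do not determine the exact growth in $n$, for which the known upper bound is polylogarithmic.

\section{Related Work}

In the offline setting, kernels were introduced in~\cite{AHV04}. The optimal size comes from the convex approximation theorems of Dudley~\cite{Dud74} and of Bronshteyn and Ivanov~\cite{BI75}. We use the nearest neighbor form of their construction, due to Chan~\cite{Cha06} and Yu et al.~\cite{YAPV08}. Flat bodies are known to have smaller approximations; see Arya and Mount~\cite{AM23} for volume-sensitive bounds. We prove the simple version that we need. Phillips~\cite{Phi16} surveys the area.

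In the streaming setting, merge-and-reduce uses $O(\eps^{-(d-1)/2}\log^dn)$ memory~\cite{AHV04}. Chan~\cite{Cha06} removed the dependence on $n$, and~\cite{AY07,Zar11} improved the dependence on $\eps$. These three papers are the closest to Theorem~\ref{thm:main}. Dividing the stream into doubling epochs, and repeatedly projecting very old points onto a hyperplane, are Chan's ideas. Compressing each finished epoch to an offline kernel is from~\cite{Zar11}. Our saving comes from continuing to compress an epoch as it ages. We have not tried to optimize the update time.

In the mergeable setting, merge-and-reduce still gives size polylogarithmic in $n$, and~\cite{ACH13} gives the optimal size under a common frame. We know of no earlier lower bound for merging kernels beyond the offline one. A separation between streaming and merging for a different problem, principal component analysis, appears in~\cite{PX24}.

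In high dimension, kernels are too large to store, and streaming algorithms settle for distortion that grows with $d$~\cite{WY22,MMO22}. Here the dimension is fixed throughout.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation} Hidden constants depend only on $d$. We write $x[j]$ for the $j$th coordinate of $x$, $|x|$ for its Euclidean norm, and $[-b,b]$ for the segment between $-b$ and $b$. We put $h(P,u)=\max_{p\in P}\ip up$, so that $w(P,u)=h(P,u)+h(P,-u)$.

\paragraph{Streaming setting} As in earlier work, the algorithm computes exactly with real numbers. By subtracting the first point from all others, we assume that $x_1=0$. Let
$$K_t=\conv(X_t\cup-X_t),\qquad \|u\|_t=h(K_t,u)\le w(X_t,u).$$
For $S\subseteq P\subseteq X_t$, we say that $S$ \emph{covers $P$ with error $\delta$} if $h(P,u)\le h(S,u)+\delta\|u\|_t$ for all $u$. This remains true at all later times. Errors add when we take a cover of a cover, and a union of covers has the largest of their errors. A cover of $X_t$ with error $\delta$ is a $2\delta$-kernel.

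\paragraph{Mergeable setting} A \emph{merge tree} $T$ is a rooted binary tree whose leaves are labeled by points, and $P(T)$ is its set of labels. A deterministic \emph{merging scheme} is any function that assigns a finite nonempty summary $S(T)$ to each merge tree, such that a leaf is summarized by its label and
$$S(T)\subseteq\conv\big(S(T')\cup S(T'')\big)$$
whenever $T',T''$ are the two subtrees of $T$. This includes keeping a subset of the two summaries. Note that $S(T)\subseteq\conv P(T)$. The scheme has \emph{size} $m$ and \emph{error} $\eps$ on inputs of at most $n$ points if every tree with at most $n$ leaves satisfies $|S(T)|\le m$ and $w(S(T),u)\ge(1-\eps)w(P(T),u)$ for all $u$. The scheme may depend on $n$ and $\eps$.

\section{The Lower Bound: Kernels as Online Clusterings}

In online $k$-means, an algorithm commits to a set of centers $C$, then sees a point $z$ and pays $\dist(z,C)^2$. A kernel plays the same game. Write points of $\R^d$ as $(x,y)\in\R^{d-1}\times\R$, and for $z\in\R^{d-1}$ consider the affine function
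\begin{equation}\label{eq:phi}
\phi_z(x,y)=y+2\ip zx-|z|^2=y+|x|^2-|x-z|^2.
\end{equation}
Suppose that the data lie on the paraboloid $y=-|x|^2$ and include the point with $x=z$. The maximum of $\phi_z$ over the data is $0$. Over a subset whose horizontal positions form the set $C$, it is $-\dist(z,C)^2$. Thus the summary acts as the set of centers, the direction acts as the next data point, and the lost width is the clustering loss.

Bhattacharjee et al.~\cite{BDIM} show that any bounded number of centers can be forced to pay a constant fraction of $\Lambda=\sum_t\dist(x_t,X_{t-1})^2$. Their tool is a \emph{nice} sequence, such as $1/3,1/9,1/27,\dots$ together with its limit $0$. Its points are about as far from each other as from $0$, so the centers always miss some $z$ by $\Omega(|z|)$. We borrow the name for a similar set with many points at each scale.

\begin{defn}[\textbf{Nice Sets}]\label{def:nice}
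A finite set $Z\subset\R^{d-1}$ is \textbf{$(\gamma,J)$-nice} if each $z\in Z$ has a radius $r_z\in\{2^{-1},\dots,2^{-J}\}$ such that $|z|\le r_z$, and $|z-z'|\ge\gamma r_z$ for all other $z'\in Z$.
\end{defn}

Such a set can have $\Omega(J\gamma^{-(d-1)})$ points. Any smaller summary loses $\Omega(\gamma^2r_z^2)$ in the direction of some $z$.

\paragraph{Proof idea of Theorem~\ref{thm:lower}} A single loss may be tiny, so we must make the losses add up. We replace each point on the paraboloid by a thin vertical needle. The needle contains an entire merge tree whose highest points have already been discarded. It spans the lens $|x|^2-H\le y\le-|x|^2$ at $x=z$. Measured by $\phi_z$, the whole lens is only $4|z|^2$ wider than this needle. One round therefore increases the width by $O(r_z^2)$, which plays the role of a term of $\Lambda$, and increases the lost width by $\Omega(\gamma^2r_z^2)$. After $O(4^J)$ rounds the relative error is $\Omega(\gamma^2)$. The number of points is then doubly exponential in $J$.

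Two difficulties remain. The scheme sees absolute coordinates, so a needle that defeats it in one position may fail in another. We handle this by averaging over a group of affine maps. The scheme also decides which $z$ to miss, and hence how much the width grows. We handle this by a covering argument. Appendix~\ref{app:lower} gives the full proof.

\section{Algorithm Description}

We now turn to streams. For $d=1$ it is enough to keep the smallest and largest points. From here on $d\ge2$, and we assume Theorem~\ref{thm:main} in dimension $d-1$.

\subsection{Motivation: One Scale Is Not Enough}

A first attempt is to compress everything to a single kernel whenever the data grow by a constant factor. For clustering, the scale is one number, and the errors of such steps form a geometric series. For kernels this reasoning fails. On a stream of points $(2^t,y_t)$ with $y_t=\pm1$, the horizontal width keeps doubling while the vertical width stays fixed. Each compression is then allowed a fresh vertical error of order $\eps$.

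A safer choice is to keep each period's summary intact until the data have grown by a factor $1/\eps$. But then about $\log\frac1\eps$ summaries are in memory together. We keep them all, and make the older ones geometrically smaller.

\subsection{Our Algorithm}

\begin{algorithm}[h]
\caption{$Stream\_Kernel(X,d,\eps)$, for $d\ge2$.}\label{alg:main}
\DontPrintSemicolon
$A\gets\lceil\log_2(1/\eps)\rceil$, \ $s\gets0$, \ $b_1,\dots,b_d\gets0$\;
Start $d$ empty archives\;
\For{$t=1,2,\dots$}{
 $p\gets x_t$\;
 \For(\hfill\texttt{Scale approximation}){$j=1,\dots,d$}{
  \lIf{$|p[j]|>2|b_j[j]|$}{exchange $p$ and $b_j$}
  \lIf{$b_j\ne0$}{$p\gets p-(p[j]/b_j[j])\,b_j$}
 }
 \If(\hfill\texttt{Scale change}){an exchange took place}{
  $s\gets s+1$, and record the new frame\;
  \lFor{$a=1,\dots,\min(s,dA-1)$}{thin the set $S^{s-a}$ at age $a$}
  \lIf{$s\ge dA$}{move $S^{s-dA}$ to an archive, then forget its frame}
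 }
 Update $S^s$ with $x_t$\hfill\texttt{Point selection}\;
 Output all points held in the sets $S^r$ and in the archives\;
}
\end{algorithm}

The algorithm has four components, which we describe in turn.

\paragraph{Scale Approximation:} The vectors $b_1,\dots,b_d$ form the \emph{frame}. We call the $j$th pass through the inner loop \emph{stage $j$}. It leaves $p$ with its first $j$ coordinates equal to zero. Consequently, either $b_j=0$ or the first nonzero coordinate of $b_j$ is the $j$th.

\begin{defn}[\textbf{Scale Changes}]
A time at which some $b_j$ is replaced is a \textbf{scale change}. Phase $0$ starts at time $1$, and phase $s$ starts with the point that causes the $s$th scale change. We write $b_j^s$ for the frame of phase $s$, and $\sigma_j^s=|b_j^s[j]|$ for its $j$th scale. During phase $s$, the \textbf{age} of phase $r\le s$ is $s-r$.
\end{defn}

Scales never decrease, and replacing $b_j$ makes $\sigma_j$ positive and at least doubles it. The box $Q_s=\sum_j[-b_j^s,b_j^s]$ approximates $K_t$ within a constant factor. Put $C_0=5^d$.

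\begin{prop}\label{prop:frame}
Let time $t$ belong to phase $s$. Then $b_j^s\in3^dK_t$ for all $j$. Moreover, $C_0Q_s$ contains $X_t$ and every $b_j^r$ with $r\le s$.
\end{prop}

\begin{proof}
Let $V_j$ be the convex hull of all vectors that have entered stage $j$ so far and their negatives, and let $V_{d+1}=\{0\}$. Then $V_1=K_t$, and every value of $b_j$ lies in $V_j$. A vector leaving stage $j$ has the form $p-\lambda b$ with $p,b\in V_j$ and $|\lambda|\le2$. Hence $V_{j+1}\subseteq3V_j$, which gives the first claim.

When a value $b$ of $b_j$ is replaced by $b'$, we have $b=\lambda b'+q$ with $|\lambda|\le\frac12$ and $q\in V_{j+1}$. By backward induction on time, every value of $b_j$ lies in $[-b_j^s,b_j^s]+2V_{j+1}$. A vector entering stage $j$ either becomes such a value, or equals $\lambda b+q$ with $b$ such a value, $|\lambda|\le2$ and $q\in V_{j+1}$. Therefore $V_j\subseteq2[-b_j^s,b_j^s]+5V_{j+1}$. Iterating gives $V_j\subseteq5^dQ_s$.
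\end{proof}

Each $x\in C_0Q_s$ has unique \emph{frame coordinates} $\xi^s(x)\in[-C_0,C_0]^d$ such that $x=\sum_j\xi_j^s(x)b_j^s$, where $\xi_j^s(x)=0$ if $b_j^s=0$. The \emph{normalized point} $\nu^s(x)=\xi^s(x)/(2\sqrt d\,C_0)$ has norm at most $\frac12$.

We also use the linear functionals
$$\psi_j^s(x)=x[j]-\sum_{i<j,\ b_i^s\ne0}c_i\,x[i],$$
where the $c_i$ are chosen so that $\psi_j^s$ vanishes on $b_1^s,\dots,b_{j-1}^s$. This is a triangular system with a unique solution. If the first $j-1$ coordinates of $v$ vanish, then $\psi_j^s(v)=v[j]$. It follows that
\begin{equation}\label{eq:psi}
|\psi_j^s(x)|=|\xi_j^s(x)|\,\sigma_j^s\le C_0\sigma_j^s\qquad\text{for all }x\in C_0Q_s.
\end{equation}

\paragraph{Point Selection:} Fix a $\sqrt\eps$-net $\Omega$, of size $O(\eps^{-(d-1)/2})$, of the sphere of radius $3$ about the origin. For each $g\in\Omega$, we keep a point $x$ of the current phase $s$ that minimizes $|\nu^s(x)-g|$. These points form $S^s$. The frame is fixed throughout the phase, so the minimizers can be maintained exactly.

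\paragraph{Thinning:} Suppose that phase $r$ has just reached age $a=s-r\ge1$. Some $b_j$ has been replaced at least $a/d$ times since phase $r$, so $\sigma_j^s>0$ and $\sigma_j^s\ge2^{a/d}\sigma_j^r$. Let $q\in\R^d$ have entries $q[i]=\psi_j^r(b_i^s)$. Then $\psi_j^r(x)=\ip q{\xi^s(x)}$ and $|q|\ge|q[j]|=\sigma_j^s$. By~\eqref{eq:psi},
\begin{equation}\label{eq:slab}
\big|\ip{q/|q|}{\nu^s(x)}\big|\le\tfrac12\,2^{-a/d}\qquad\text{for every point $x$ of phase $r$.}
\end{equation}
So $\nu^s(S^r)$ lies in a slab of thickness $\omega=2^{-a/d}$. To \emph{thin} $S^r$, we replace it by the subset that Proposition~\ref{prop:static}(2) below selects for this slab, with accuracy $\delta=\eps/a^2$.

\paragraph{Archiving:} Archive $j$ consists of a copy of the $(d-1)$-dimensional algorithm with accuracy $\eps$, and an injective linear map $\Theta_j:\R^{d-1}\to\R^d$. The image of $\Theta_j$ is always a hyperplane of the form $\ker\psi_j^{r'}$. Initially it is $\ker\psi_j^0=\{x:x[j]=0\}$.

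When phase $r$ reaches age $dA$, in phase $s=r+dA$, we choose $j$ such that $b_j$ has been replaced at least $A$ times since phase $r$. Define
$$v=b_j^s/b_j^s[j],\qquad\rho(x)=x-\psi_j^r(x)\,v.$$
Since $\psi_j^{r'}(v)=\psi_j^r(v)=1$, the projection $\rho$ maps $\ker\psi_j^{r'}$ bijectively onto $\ker\psi_j^r$. We first replace $\Theta_j$ by $\rho\circ\Theta_j$. Then, for each $y\in S^r$, we insert $z_y=\Theta_j^{-1}(\rho(y))$ into the $(d-1)$-dimensional algorithm. The archive holds $y$ as a tag on $z_y$ for as long as $z_y$ is stored.

\paragraph{Putting it all together:} A point is first represented by the summary of its own phase. That summary is thinned at each of the next $dA-1$ scale changes, and is then moved to an archive. At any time, the memory contains at most $dA$ summaries with their frames, and the $d$ archives.

\section{Analysis of Algorithm~\ref{alg:main}}

The analysis has three steps. The first is a static statement about selecting points, proved in Appendix~\ref{app:static}.

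\begin{prop}\label{prop:static}
Let $d\ge2$ and $0<\delta\le1$, and let $P\subset\R^d$ be a finite set of points of norm at most $\frac12$. Call $S\subseteq P$ \emph{$\delta$-accurate} if $h(P,u)\le h(S,u)+\delta|u|$ for all $u$.
\begin{enumerate}
\item If $\Omega$ is a $\sqrt\delta$-net of the sphere of radius $3$, then choosing a nearest point of $P$ for each $g\in\Omega$ gives a $\delta$-accurate set.
\item Suppose that $|\ip ep|\le\omega/2$ for all $p\in P$, where $e$ is a given unit vector and $\delta^2\le\omega\le1$. Then a $\delta$-accurate set of size at most $M=O(\omega^{1/4}\delta^{-(d-1)/2})$ can be found in $O(M|P|)$ time and $O(M)$ extra memory, using nets that depend only on $\omega$ and $\delta$.
\end{enumerate}
\end{prop}

The second step applies this to the recent phases. It is proved in Appendix~\ref{app:recent}.

\begin{prop}\label{prop:recent}
While phase $r$ has age $a<dA$, the set $S^r$ covers the points of phase $r$ with error $O(\eps)$. Its size, and the size of the nets used at age $a$, are at most
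$$M_a=O\big((a+1)^{d-1}\,2^{-a/(4d)}\,\eps^{-(d-1)/2}\big).$$
\end{prop}

The third step handles all older phases together. It is proved in Section~\ref{sec:archive}.

\begin{prop}\label{prop:archive}
At all times, the points held by an archive cover the points ever moved to it with error $O(\eps)$.
\end{prop}

These three propositions give the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on $d$, the case $d=1$ being immediate.

\emph{Approximation.} By Proposition~\ref{prop:recent}, each recent phase is covered by its summary with error $O(\eps)$. Each archived phase is covered with error $O(\eps)$ by the set that was moved to an archive. By Proposition~\ref{prop:archive}, the union of these sets is in turn covered with error $O(\eps)$ by what the archives hold. So the output covers $X_t$ with error $O(\eps)$. Running the algorithm with $\eps$ divided by a suitable constant gives an $\eps$-kernel.

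\emph{Memory.} The summaries and nets take space $O(\sum_{a\ge0}M_a)=O(\eps^{-(d-1)/2})$, because the series $\sum_a(a+1)^{d-1}2^{-a/(4d)}$ converges. The frames take $O(\log\frac1\eps)=O(\eps^{-1/2})$. The archives take $O(\eps^{-(d-2)/2})$ by induction.

\emph{Time.} A point is compared with $O(M_a)$ net points at age $a$, and enters an archive at most once. The remaining work for a phase is $O(M_a)$ at age $a$, which we charge to its first point. The total is $O(\eps^{-(d-1)/2})$ per point.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:archive}: Bounding the drift}\label{sec:archive}

An archived point $y$ is represented in $\R^d$ by its \emph{shadow} $\Theta_j(z_y)$. The shadow moves every time the archive is used, so a separate bound on each move would not suffice. The following lemma bounds all the moves together. It relies on the fact that a scale change leaves $b_i$ untouched unless $\sigma_i$ doubles.

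\begin{lem}\label{lem:drift}
Let $y$ be a point of phase $r$. There are numbers $\mu_s\ge0$ with $\sum_{s\ge r}\mu_s=O(1)$ such that, for all $j$ and all consecutive phases $s,s+1$ with $s\ge r$,
$$|\psi_j^{s+1}(y)-\psi_j^s(y)|\le\mu_s\,\sigma_j^{s+1}.$$
\end{lem}

\begin{proof}
Write $\xi_i^s$ for $\xi_i^s(y)$. Let $m_i^s=|\xi_i^s|$ if $b_i^{s+1}\ne b_i^s$, and $m_i^s=0$ otherwise. We apply $\psi_j^{s+1}-\psi_j^s$ to $y=\sum_i\xi_i^sb_i^s$. This functional depends only on the first $j-1$ coordinates, so it vanishes on $b_i^s$ for $i\ge j$. For $i<j$, its value on $b_i^s$ is $\psi_j^{s+1}(b_i^s)$. That value is zero if $b_i$ was not replaced. Otherwise its magnitude is at most $C_0\sigma_j^{s+1}$, by Proposition~\ref{prop:frame} and~\eqref{eq:psi}. Thus
\begin{equation}\label{eq:step}
|\psi_j^{s+1}(y)-\psi_j^s(y)|\le C_0\,\sigma_j^{s+1}\sum_{i<j}m_i^s.
\end{equation}
We set $\mu_s=C_0\sum_im_i^s$, and it remains to bound the sum over $s$.

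We claim that
$$|\xi_j^{s+1}|\le|\xi_j^s|-\tfrac12m_j^s+C_0\sum_{i<j}m_i^s.$$
If $\sigma_j^{s+1}=0$, then $\xi_j^{s+1}=\xi_j^s=m_j^s=0$ and this is clear. Otherwise, divide~\eqref{eq:step} by $\sigma_j^{s+1}$ and use~\eqref{eq:psi}. The ratio $\sigma_j^s/\sigma_j^{s+1}$ is at most $\frac12$ if $b_j$ was replaced and is $1$ if not, which gives the claim.

Now sum the claim over $s=r,\dots,s'$, for any $s'$. Since $|\xi_j^r|\le C_0$, the totals $W_j=\sum_{s=r}^{s'}m_j^s$ satisfy
$$W_j\le2C_0\Big(1+\sum_{i<j}W_i\Big).$$
By induction on $j$, each $W_j$ is bounded by a constant that depends only on $d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:archive}]
Fix archive $j$ and a time $t$. Let $y$ be a point moved to this archive from phase $r_0$. Let $r_0<r_1<\dots<r_\ell$ be the phases moved to it from then until time $t$, with projections $\rho_i$ along vectors $v_i$. The choice of $j$ ensures that $\sigma_j^{r_i}\le2^{-A}\sigma_j^{r_i+dA}$. By Proposition~\ref{prop:frame},
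\begin{equation}\label{eq:small}
\sigma_j^{r_i}v_i\in3^d\eps K_t.
\end{equation}

The successive shadows of $y$ are $y_0=\rho_0(y)$ and $y_i=\rho_i(y_{i-1})$. By~\eqref{eq:psi} and~\eqref{eq:small}, the first move $y-y_0=\psi_j^{r_0}(y)v_0$ lies in $O(\eps)K_t$. For $i\ge1$ we have $y_{i-1}-y_i=\psi_j^{r_i}(y_{i-1})v_i$. The point $y_{i-1}$ lies in $\ker\psi_j^{r_{i-1}}$ and has the same first $j-1$ coordinates as $y$. Hence
$$|\psi_j^{r_i}(y_{i-1})|=|(\psi_j^{r_i}-\psi_j^{r_{i-1}})(y_{i-1})|=|(\psi_j^{r_i}-\psi_j^{r_{i-1}})(y)|\le\sigma_j^{r_i}\sum_{s=r_{i-1}}^{r_i-1}\mu_s,$$
by Lemma~\ref{lem:drift} and the monotonicity of the scales. Summing over $i$ and using~\eqref{eq:small}, we find that $y$ differs from its current shadow by a vector in $O(\eps)K_t$.

Let $Y$ be the set of points moved to the archive, let $S$ be those it holds, and let $\tilde Y,\tilde S$ be their shadows. Linear maps preserve kernels, so $\tilde S$ is an $\eps$-kernel of $\tilde Y$. For every $u$,
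$$h(\tilde Y,u)-h(\tilde S,u)\le w(\tilde Y,u)-w(\tilde S,u)\le\eps\,w(\tilde Y,u)=O(\eps)\|u\|_t.$$
Replacing shadows by points changes each term on the left by $O(\eps)\|u\|_t$. So $S$ covers $Y$ with error $O(\eps)$.
\end{proof}

\begin{thebibliography}{YAPV08}

\bibitem[ACH$^+$13]{ACH13} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Transactions on Database Systems}, 38(4), 2013.

\bibitem[AHV04]{AHV04} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan. Approximating extent measures of points. \emph{Journal of the ACM}, 51(4), 2004.

\bibitem[AM23]{AM23} S.~Arya and D.~M. Mount. Optimal volume-sensitive bounds for polytope approximation. In \emph{SoCG}, 2023.

\bibitem[AY07]{AY07} P.~K. Agarwal and H.~Yu. A space-optimal data-stream algorithm for coresets in the plane. In \emph{SoCG}, 2007.

\bibitem[BDIM21]{BDIM} R.~Bhattacharjee, S.~Dasgupta, J.~J. Imola, and M.~Moshkovitz. Online $k$-means clustering on arbitrary data streams. arXiv:2102.09101.

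\bibitem[BI75]{BI75} E.~M. Bronshteyn and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16, 1975.

\bibitem[Cha06]{Cha06} T.~M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Computational Geometry}, 35, 2006.

\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 1974.

\bibitem[Gre69]{Gre69} F.~P. Greenleaf. \emph{Invariant Means on Topological Groups and Their Applications}. Van Nostrand, 1969.

\bibitem[Mau57]{Mau57} F.~I. Mautner. Geodesic flows on symmetric Riemann spaces. \emph{Annals of Mathematics}, 65, 1957.

\bibitem[MMO22]{MMO22} Y.~Makarychev, N.~S. Manoj, and M.~Ovsiankin. Streaming algorithms for ellipsoidal approximation of convex polytopes. In \emph{COLT}, 2022.

\bibitem[Phi16]{Phi16} J.~M. Phillips. Coresets and sketches. arXiv:1601.00617.

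\bibitem[PX24]{PX24} E.~Price and Z.~Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.

\bibitem[WY22]{WY22} D.~P. Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. In \emph{FOCS}, 2022.

\bibitem[YAPV08]{YAPV08} H.~Yu, P.~K. Agarwal, R.~Poreddy, and K.~R. Varadarajan. Practical methods for shape fitting and kinetic data structures using coresets. \emph{Algorithmica}, 52, 2008.

\bibitem[Zar11]{Zar11} H.~Zarrabi-Zadeh. An almost space-optimal streaming algorithm for coresets in fixed dimensions. \emph{Algorithmica}, 60, 2011.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first prove a version with explicit parameters.

\begin{lem}\label{lem:explicit}
Let $d\ge2$, $0<\eps\le10^{-5}$, and let $J\ge1$ be an integer. Put
$$\gamma=40\sqrt\eps,\qquad N=J\big\lceil\tfrac14\gamma^{-(d-1)}\big\rceil,\qquad L=2\cdot4^J+1.$$
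Every merging scheme with error $\eps$ on inputs of at most $N^L$ points has size at least $N$.
\end{lem}

Until this lemma is proved, we fix such a scheme and suppose that its size is less than $N$.

\paragraph{A nice set.} Take a maximal $\gamma$-separated subset of the shell $\frac34\le|z|\le1$ in $\R^{d-1}$. Balls of radius $\gamma$ around its points cover the shell, which has at least a quarter of the volume of the unit ball. We may therefore select a subset $Z_0$ of exactly $\lceil\frac14\gamma^{-(d-1)}\rceil$ of these points. Let $Z=\bigcup_{i=1}^J2^{-i}Z_0$, with $r_z=2^{-i}$ on the $i$th copy. If $z$ and $z'$ lie in different copies, then $|z-z'|\ge r_z/4\ge\gamma r_z$. So $Z$ is $(\gamma,J)$-nice and has $N$ points.

\paragraph{Needles.} Let $G$ be the group of all maps of $\R^{d-1}\times\R$ of the form
$$(x,y)\mapsto(\lambda x+a,\ y+\ip\theta x+c),\qquad\lambda>0,\quad a,\theta\in\R^{d-1},\quad c\in\R.$$

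\begin{defn}
Let $g\in G$ and $H>0$. A merge tree $T$ \textbf{fits} $(g,H)$ if
$$g^{-1}P(T)\subseteq\{|x|\le1,\ y\ge-H\}\qquad\text{and}\qquad g^{-1}S(T)\subseteq\{y\le0\}.$$
Its \textbf{excess} is the largest value of $y$ on $g^{-1}P(T)$. For $0\le\ell\le L$, let $D_\ell(g,H)$ be the supremum of the excess over trees that fit $(g,H)$ and have at most $N^\ell$ leaves.
\end{defn}

The function $D_\ell(g,H)$ is nondecreasing in $\ell$ and in $H$. The single leaf $g(0,0)$ fits with excess $0$. If a tree fits with excess $e>0$, then the last coordinate of $g^{-1}$ has a range of length at most $e+H$ on its points, and its summary loses at least $e$ of this length. So $e\le\eps(e+H)$, and
\begin{equation}\label{eq:bounded}
0\le D_\ell(g,H)\le\frac{\eps H}{1-\eps}.
\end{equation}

\paragraph{Averaging over positions.} The group $G$ is solvable: the maps with $\lambda=1$ and $a=0$ form an abelian normal subgroup, and the quotient is the solvable group of maps $x\mapsto\lambda x+a$. We use the classical fact that every solvable group is amenable as a discrete group~\cite{Gre69}. This means that there is a linear functional $\E$ on the space of \emph{all} bounded functions $F:G\to\R$ such that
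$$\inf F\le\E_gF(g)\le\sup F,\qquad\E_gF(gf)=\E_gF(g)\quad\text{for all }f\in G.$$
Call $H>0$ \emph{regular} if, for every $\ell\le L$, the nondecreasing function $H'\mapsto\E_gD_\ell(g,H')$ is continuous at $H$. All but countably many values are regular.

The next lemma says that, on average, the position of a needle makes no difference. Its proof uses the conjugation trick of Mautner~\cite{Mau57}.

\begin{lem}\label{lem:invariant}
If $H$ is regular, $0\le\ell\le L$ and $f\in G$, then $\E_g|D_\ell(gf,H)-D_\ell(g,H)|=0$.
\end{lem}

\begin{proof}
Denote this quantity by $\|f\|$. The invariance of $\E$ gives $\|ff'\|\le\|f\|+\|f'\|$ and $\|f^{-1}\|=\|f\|$. Hence $\Gamma=\{f:\|f\|=0\}$ is a subgroup. Also, $D_\ell(gf,H)-D_\ell(g,H)$ has mean zero, so
\begin{equation}\label{eq:positive}
\|f\|=2\,\E_g\max\{D_\ell(gf,H)-D_\ell(g,H),\,0\}.
\end{equation}

\emph{Horizontal maps.} Let $f(x,y)=(\lambda x+a,y)$ with $\lambda+|a|\le1$. A tree that fits $(gf,H)$ also fits $(g,H)$, with the same excess. So $f\in\Gamma$ by~\eqref{eq:positive}. These maps generate all horizontal scalings and translations, which therefore lie in $\Gamma$.

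\emph{Shears.} Let $f(x,y)=(x,y+\ip\theta x)$ with $\theta\ne0$. For $\tau>0$, let $\pi(x,y)=(\tau(x-\theta/|\theta|),y)$, and put $f_\tau=\pi^{-1}f\pi$. Since $\pi\in\Gamma$, we have $\|f_\tau\|=\|f\|$. Explicitly,
$$f_\tau(x,y)=(x,\ y+\tau\ip\theta x-\tau|\theta|).$$
On the region $|x|\le1$, this map lowers each point by an amount between $0$ and $\delta=2\tau|\theta|$. Recall that a summary lies in the convex hull of its data. A tree that fits $(gf_\tau,H)$ with excess $e$ therefore fits $(g,H+\delta)$ with excess at least $e-\delta$. By~\eqref{eq:positive},
$$\|f\|\le2\big(\E_gD_\ell(g,H+\delta)-\E_gD_\ell(g,H)+\delta\big).$$
Since $H$ is regular, the right side tends to $0$ with $\tau$. So $f\in\Gamma$.

\emph{Vertical translations.} The map $f_\tau\in\Gamma$ is a shear followed by a vertical translation by $-\tau|\theta|$. Hence all vertical translations lie in $\Gamma$.

These three kinds of maps generate $G$.
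\end{proof}

Let $\mathcal H=\{H_*+i\,4^{-J}:0\le i\le2\cdot4^J\}$, where $H_*\in(0,1)$ is chosen so that all $L$ of these values are regular. Put $\eta=\gamma^24^{-J}/64$. For $z\in Z$, put $\beta_z=\gamma^2r_z^2/8\ge8\eta$, and define two elements of $G$ by
$$f_z(x,y)=(z+\eta x,\ y-|z|^2),\qquad(f'_z)^{-1}(x,y)=(x,\ \phi_z(x,y)+\beta_z).$$
Consider the sum of $|D_\ell(gf,H)-D_\ell(g,H)|$ over all $\ell\le L$, all $H\in\mathcal H$, and all $f$ among these $2N$ maps. By Lemma~\ref{lem:invariant}, this finite sum has mean zero. We may therefore fix one $g\in G$ for which it is at most $\eta$. Writing $\Phi_\ell(H)=D_\ell(g,H)$, we get
\begin{equation}\label{eq:same}
|D_\ell(gf,H)-\Phi_\ell(H)|\le\eta\qquad\text{for all such }\ell,H,f.
\end{equation}
By~\eqref{eq:bounded}, we have $0\le\Phi_\ell(H)\le4\eps$ on $\mathcal H$.

\paragraph{One round.} We now play a single round of the clustering game.

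\begin{lem}\label{lem:round}
Let $\ell<L$ and $H\in\mathcal H\cap[H_*+\frac12,H_*+\frac32]$. There is $r\in\{2^{-1},\dots,2^{-J}\}$ such that
$$\Phi_{\ell+1}(H+2r^2)\ge\Phi_\ell(H-2r^2)+\gamma^2r^2/16.$$
\end{lem}

\begin{proof}
All values $H\pm2r_z^2$ lie in $\mathcal H$. By~\eqref{eq:same}, for each $z\in Z$ there is a tree $T_z$ with at most $N^\ell$ leaves that fits $(gf_z,H-2r_z^2)$ with excess
$$e_z\ge\Phi_\ell(H-2r_z^2)-2\eta.$$
Merge these trees in any order into a tree $T$. It has at most $N^{\ell+1}$ leaves. We describe all points in the coordinates given by $g^{-1}$. Then every point of $P(T_z)$ satisfies
\begin{equation}\label{eq:needle}
|x-z|\le\eta,\qquad y\ge-|z|^2-H+2r_z^2\ge|z|^2-H.
\end{equation}
Every point of $S(T_z)$ has $|x-z|\le\eta$ and $y\le-|z|^2$. As $|z|\le\frac12$, it satisfies $y+|x|^2\le2\eta$. This last inequality defines a convex set, so it holds on $S(T)$ too.

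Because $Z$ is nice, the $N$ open balls with centers $z\in Z$ and radii $\gamma r_z/2$ are disjoint. The summary $S(T)$ has fewer than $N$ points. Hence there is a $z\in Z$ such that $|x-z|\ge\gamma r_z/2$ for all $(x,y)\in S(T)$. We claim that $T$ fits $(gf'_z,H+2r_z^2)$.

For the summary,~\eqref{eq:phi} gives
$$\phi_z+\beta_z\le2\eta-2\beta_z+\beta_z\le0\qquad\text{on }S(T).$$
For the data, take any $z'\in Z$ and $(x,y)\in P(T_{z'})$. By~\eqref{eq:needle}, we have $|x|\le1$ and
\begin{align*}
\phi_z(x,y)+\beta_z&\ge|z'|^2-H+2\ip z{z'}-\eta-|z|^2+\beta_z\\
&=|z+z'|^2-2|z|^2-H+(\beta_z-\eta)\ \ge\ -H-2r_z^2.
\end{align*}
This proves the claim.

Finally, $P(T_z)$ contains a point with $y=e_z-|z|^2$ and $|x-z|\le\eta$. At that point $\phi_z\ge e_z-\eta$, so $T$ has excess at least $e_z-\eta+\beta_z$. Using~\eqref{eq:same} once more,
$$\Phi_{\ell+1}(H+2r_z^2)\ge\Phi_\ell(H-2r_z^2)+\beta_z-4\eta\ge\Phi_\ell(H-2r_z^2)+\beta_z/2.$$
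The lemma follows with $r=r_z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explicit}]
The sum $\sum_{H\in\mathcal H}\Phi_\ell(H)$ is nondecreasing in $\ell$ and lies in $[0,4\eps L]$. So for some $\ell<L$,
\begin{equation}\label{eq:stable}
\sum_{H\in\mathcal H}\big(\Phi_{\ell+1}(H)-\Phi_\ell(H)\big)\le4\eps,
\end{equation}
where every term is nonnegative. For this $\ell$, Lemma~\ref{lem:round} gives an interval $[H-2r^2,H+2r^2]$ around each grid point of $[H_*+\frac12,H_*+\frac32]$. Each interval has radius larger than the grid spacing, so together they cover this segment of length $1$.

Go through the intervals from longest to shortest, keeping each one that is disjoint from those already kept. Tripling the kept intervals about their centers covers all the others. We thus obtain disjoint intervals $[H_i^-,H_i^+]$, with endpoints in $\mathcal H$, of total length $\sum_i4r_i^2\ge\frac13$. By Lemma~\ref{lem:round},
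$$\sum_i\big(\Phi_{\ell+1}(H_i^+)-\Phi_\ell(H_i^-)\big)\ge\frac{\gamma^2}{192}=\frac{1600\,\eps}{192}>8\eps.$$
However, the left side equals
$$\sum_i\big(\Phi_{\ell+1}(H_i^+)-\Phi_\ell(H_i^+)\big)+\sum_i\big(\Phi_\ell(H_i^+)-\Phi_\ell(H_i^-)\big).$$
The first sum is at most $4\eps$ by~\eqref{eq:stable}. The second is at most $4\eps$, because the intervals are disjoint and $\Phi_\ell$ is nondecreasing with values in $[0,4\eps]$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=\log_2n\ge1/\eps$ and $J=\lfloor\frac14\log_2q\rfloor$. For $\eps\le10^{-5}$ we have $J\ge4$. The parameters of Lemma~\ref{lem:explicit} satisfy $L\le3\sqrt q$ and $N\le q^d$. If $\eps_0$ is small enough in terms of $d$, then
$$\log_2(N^L)\le3d\sqrt q\,\log_2q\le q,$$
so $N^L\le n$. The scheme therefore has size at least $N=\Omega(\eps^{-(d-1)/2}\log\log n)$.
\end{proof}

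\section{Remaining Proofs for Theorem~\ref{thm:main}}

\subsection{Proof of Proposition~\ref{prop:static}: Selecting points}\label{app:static}

We begin with the standard calculation behind the nearest neighbor rule~\cite{Cha06,YAPV08}.

\begin{lem}\label{lem:nn}
Let $P$ be a finite subset of the unit ball, let $p\in P$, and let $u$ be a unit vector. Let $g^*=p+\tau u$, with $\tau\in[2,4]$, be the point where the ray from $p$ in direction $u$ meets the sphere of radius $3$. Suppose that $|g-g^*|\le\sqrt\delta\le1$, and let $q$ be a nearest point of $P$ to $g$. Then $\ip uq\ge\ip up-\delta/2$.
\end{lem}

\begin{proof}
Write $g-p=\alpha u+v$ with $v\perp u$. Then $\alpha\ge1$ and $|v|^2\le\delta$, so $|g-p|\le\alpha+\delta/2$. Therefore
$$\ip uq\ge\ip ug-|g-q|\ge\ip up+\alpha-|g-p|\ge\ip up-\delta/2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Part 1 follows by applying Lemma~\ref{lem:nn} to a point $p$ that maximizes $\ip up$.

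For part 2, rotate so that $e$ is the last coordinate vector, and write vectors as $(x',x_d)$. For $\kappa\in[\omega,1]$, the stretched set
$$P_\kappa=\{(p',p_d/\kappa):p\in P\}$$
lies in the unit ball. The values of $u=(u',u_d)$ on $P$ are the values of $u_\kappa=(u',\kappa u_d)$ on $P_\kappa$. We make two selections and return their union. Each unit vector $u$ is handled by one of them.

\paragraph{Case 1: $|u'|\le\sqrt\omega$.} Take $\kappa=\omega$ and $\delta'=\delta/\sqrt\omega\le1$. Select the nearest points of $P_\kappa$ to a $\sqrt{\delta'}$-net of the whole sphere of radius $3$. Since $|u_\kappa|\le2\sqrt\omega$, Lemma~\ref{lem:nn} bounds the error in direction $u$ by $|u_\kappa|\delta'/2\le\delta$. The net has size $O(\omega^{(d-1)/4}\delta^{-(d-1)/2})$, which is within the stated bound because $d\ge2$.

\paragraph{Case 2: $|u'|>\sqrt\omega$.} Take $\kappa=\omega^{3/4}$. The points of $P_\kappa$, and the unit vector $u_\kappa/|u_\kappa|$, all have last coordinate at most $\omega^{1/4}$ in magnitude. So the point $g^*$ of Lemma~\ref{lem:nn} lies in the band of the sphere where $|x_d|\le5\omega^{1/4}$. This band has a $\sqrt\delta$-net of size
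$$O\big((\omega^{1/4}+\sqrt\delta)\,\delta^{-(d-1)/2}\big)=O\big(\omega^{1/4}\delta^{-(d-1)/2}\big).$$
Select the nearest points of $P_\kappa$ to this net. The error in direction $u$ is at most $|u_\kappa|\delta/2\le\delta$.

\medskip
Both selections are made by comparing each point of $P$ with each net point, which gives the time and memory bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:recent}: The recent phases}\label{app:recent}

\begin{proof}
We first convert accuracy in normalized coordinates into covering error. Let $t$ be a time in phase $s$. Given $u$, let $v$ have entries $v[j]=2\sqrt d\,C_0\ip u{b_j^s}$. Then $\ip ux=\ip v{\nu^s(x)}$ for all $x\in X_t$, and $|v|=O(\|u\|_t)$ by Proposition~\ref{prop:frame}. So if $\nu^s(S)$ is $\delta$-accurate for $\nu^s(P)$, where $S\subseteq P\subseteq X_t$, then $S$ covers $P$ with error $O(\delta)$.

At age $0$, Proposition~\ref{prop:static}(1) now shows that $S^r$ covers the points of its phase with error $O(\eps)$. Its size is at most $|\Omega|=O(\eps^{-(d-1)/2})$.

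At age $1\le a<dA$, we thin with $\omega=2^{-a/d}$ and $\delta=\eps/a^2$. The slab condition of Proposition~\ref{prop:static}(2) is~\eqref{eq:slab}. Its other condition holds because
$$\omega\ge2^{-A}\ge\eps/2\ge\eps^2\ge\delta^2.$$
The new set, and the nets used to select it, have size
$$O\big(2^{-a/(4d)}(\eps/a^2)^{-(d-1)/2}\big)=O\big(a^{d-1}2^{-a/(4d)}\eps^{-(d-1)/2}\big).$$
The new set covers the previous one with error $O(\eps/a^2)$. Errors add along this chain of covers, so the total is
$$O\Big(\eps+\sum_{a\ge1}\frac\eps{a^2}\Big)=O(\eps).\qedhere$$
\end{proof}

\end{document}
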